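# The Price of Energy Conservation in Framelet Message Passing

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph framelet transforms conserve both the norm and the Dirichlet energy of a signal, but in general they reach across the whole graph. Their Chebyshev truncations use only $m$ hops, but conserve neither quantity exactly. We ask whether any linear $m$-hop transform can conserve both, allowing arbitrary node-dependent weights and any number of channels. On a graph of minimum degree at least three and girth at least $4m+3$, we prove that such a transform passes no messages. For bounded degrees we find the sharp trade-off: with conservation error $\varepsilon$, the largest possible message strength has order $\min\{1,m\varepsilon^{1/(2m)}\}$. It follows that the Haar framelet needs $(\frac12+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$ hops. Two extra channels attain this number, which is half of what Chebyshev truncation uses.

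## 1 Introduction

Graph neural networks learn node representations by exchanging messages along edges, and repeated exchange tends to drain the Dirichlet energy of the features. One remedy is to build layers from transforms that conserve it. Liu et al. (2023) do so in framelet message passing. Their exact framelet operators $W_r$ satisfy

$$\sum_r\|W_rX\|_F^2=\|X\|_F^2,\qquad \sum_rE(W_rX)=E(X),\tag{1}$$

where $E$ is the Dirichlet energy. To obtain an $m$-hop layer, they replace the operators by Chebyshev approximations. They observe that this changes the energy, and they carry out their analysis for the exact transforms.

The conservation laws and the locality thus belong to different operators. Can one system have both? Polynomial filters cannot, for an elementary reason recalled in Section 3. However, a general local operator may give its own weight to every pair of nearby nodes. With that freedom, either law in (1) is easy to satisfy alone, and on periodic grids both can be satisfied together. This work answers the question for locally tree-like graphs.

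First, **local conservation forces a spectral filter**. On an expander of large girth, every local system that nearly satisfies (1) is close to a bank of polynomials in the Laplacian (Theorem 11). This is a converse to the energy conservation of framelets, and it fails without locality.

Second, **conservation limits message passing at a sharp rate**. If (1) holds up to $\varepsilon$, the off-diagonal part of the system has average size $O(m\varepsilon^{1/(2m)})$, whatever the number of nodes or channels. The bound is attained up to a constant whenever it is nontrivial (Theorem 12). In particular, a linear local layer that preserves the Rayleigh quotient can only mix the features within each node (Corollary 13).

Third, **two extra channels give the optimal truncation**. They reduce the conservation error of the Haar framelet from $m^{-(1+o(1))m}$ to $m^{-(2+o(1))m}$, and no linear architecture improves the exponent (Theorem 14 and Corollary 15).

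Section 2 sets up the problem, and Section 3 treats polynomial filters. Section 4 constructs the eigenfunctions used to test a general system. Sections 5–7 prove the three results, and Section 8 examines their assumptions. Earlier work is reviewed in Section 9, and Section 10 concludes.

## 2 Framelet Systems with Finitely Many Hops

Let $\mathcal G$ be a connected simple graph with $N$ nodes, adjacency matrix $A$, degrees $d_v$ and degree matrix $D$. Put $\mu_v=d_v+1$. We use the same normalized Laplacian as Liu et al. (2023):

$$L=(D+I)^{-1/2}(D-A)(D+I)^{-1/2},\qquad E(X)=\operatorname{tr}(X^\top LX).$$

Its spectrum lies in $[0,2]$, and $\lambda_2$ denotes its least positive eigenvalue. The matrix $P=I-L$ is entrywise nonnegative, with $P(u,v)=(\mu_u\mu_v)^{-1/2}$ when $\operatorname{dist}(u,v)\le1$.

We write $\delta_v$ for the indicator of $v$ and $B_k(v)$ for the ball of radius $k$. For a function $q$, put $\|q\|_\infty=\sup_{[0,2]}|q|$.

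**Definition 1.** A matrix has *range $m$* if its $(u,v)$ entry vanishes whenever $\operatorname{dist}(u,v)>m$. An *$m$-hop system* is a finite family $W=(W_1,\dots,W_K)$ of real matrices of range $m$. Put

$$Q_0=\sum_rW_r^\top W_r-I,\qquad Q_1=\sum_rW_r^\top LW_r-L.$$

The *defect* and the *message strength* of $W$ are

$$\operatorname{def}(W)=\max\{\|Q_0\|,\|Q_1\|\},\qquad \operatorname{msg}(W)=\Big(\frac1N\sum_r\sum_{u\ne v}W_r(u,v)^2\Big)^{1/2},$$

where $\|\cdot\|$ is the operator norm.

Thus (1) says that the defect is zero. In that case $\operatorname{msg}(W)^2$ is the average fraction of a unit impulse's squared norm that leaves its node. In general, $\operatorname{msg}(W)^2\le1+\operatorname{def}(W)$.

**Example 1 (One law at a time).** The permutation matrix that swaps the ends of each edge in a matching has $Q_0=0$. For an independent set $U$, let $\Pi=\sum_{v\in U}\delta_v\delta_v^\top/L(v,v)$. Then $\Pi L\Pi=\Pi$, so the single matrix $I-2\Pi L$ has $Q_1=0$. Both systems use one hop.

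**Example 2 (Both laws).** On a cycle or a discrete torus, let $S$ be a unit translation. It commutes with $L$, so the classical Haar pair $(I\pm S)/2$ has defect zero and message strength $1/\sqrt2$.

Unless stated otherwise, we assume from now on that

$$3\le d_v\le\Delta\quad\text{for all }v,\qquad m\ge1.$$

The positive constants $c$ and $C$ depend only on $\Delta$ and may change between occurrences. We repeatedly use that a ball of radius $O(m)$ has at most $C^m$ nodes.

Call a node *exceptional* if two different non-backtracking walks from it, each of length at most $2m+1$, have the same endpoint. Let $\beta_m$ be the fraction of exceptional nodes. If the girth is at least $4m+3$, then $\beta_m=0$.

## 3 Limitation of Polynomial Framelets

We begin with the known obstruction.

**Lemma 2** (Narang and Ortega, 2012; Tanaka and Sakiyama, 2014). *Real polynomials with $\sum_rp_r^2=1$ on an interval are constant.*

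Indeed, the leading coefficients of the squares cannot cancel. We need a quantitative form, which rests on two classical inequalities (Borwein and Erdélyi, 1995). If a real polynomial $q$ has degree at most $n$ and $|q|\le1$ on $[-R,R]$, then

$$|q(x)|\le|2x/R|^n\quad(|x|\ge R),\qquad |q'(x)|\le\frac{n}{\sqrt{R^2-x^2}}\quad(|x|<R).\tag{2}$$

Taking inner products with unit vectors extends both to vector-valued polynomials.

**Lemma 3.** *Let $p:\mathbb R\to\mathbb R^K$ be a polynomial of degree at most $m$ with $\||p|^2-1\|_\infty\le\gamma\le1$. Then*

$$\|p-p(1)\|_\infty\le12m\gamma^{1/(2m)}.$$

*Proof.* By a limit we may assume $\gamma>0$. Put $R=\frac12\gamma^{-1/(2m)}$. If $R\le2$, the claimed bound is at least $3$, and it follows from $\|p\|_\infty\le\sqrt2$.

If $R>2$, apply the first inequality in (2) to $|p|^2-1$. It gives $|p(\lambda)|^2\le1+\gamma(2R)^{2m}=2$ for $|\lambda-1|\le R$. The second inequality then gives, on $[0,2]$,

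$$|p'|\le\frac{\sqrt2\,m}{\sqrt{R^2-1}}\le\frac{2m}R=4m\gamma^{1/(2m)}.\qquad\blacksquare$$

The root of order $2m$ makes a loss of $C^m$ in $\gamma$ harmless. Our task is therefore to reduce a general system to Lemma 3 with an error that is linear in the defect, up to such a factor.

## 4 Waves on the Covering Tree

Throughout Sections 4 and 5, $W$ is an $m$-hop system with $\operatorname{def}(W)\le\varepsilon\le1$, and $\eta=\varepsilon+\beta_m$.

### 4.1 Lifting a Local System

Let $\pi:\mathcal T\to\mathcal G$ be the universal covering tree and $\Gamma$ its deck group. Let $F\subset\mathcal T$ contain one lift of each node, and write $\operatorname{avg}_v=\frac1N\sum_{v\in F}$. The operators $L$ and $P$ are defined on $\mathcal T$ by the same formulas, and $0\le L\le2$ on $\ell^2(\mathcal T)$.

A kernel is *invariant* if it is unchanged by the diagonal action of $\Gamma$. For an invariant kernel $h$ of finite range,

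$$\operatorname{avg}_u\sum_{v\in\mathcal T}h(u,v)=\operatorname{avg}_v\sum_{u\in\mathcal T}h(u,v),\tag{3}$$

because both sides count each orbit of pairs once. Hence $\tau(Y)=\operatorname{avg}_vY(v,v)$ satisfies $\tau(YY')=\tau(Y'Y)$ for invariant kernels, provided one has finite range.

Lift $W_r$ to the kernel that equals $W_r(\pi u,\pi v)$ when $\operatorname{dist}_{\mathcal T}(u,v)\le m$ and is zero otherwise. We keep the name $W_r$. On $\mathcal T$, the kernels $Q_0$ and $Q_1$ are computed from these lifts by Definition 1.

**Lemma 4.** *On $\mathcal T$, we have $\operatorname{avg}_v(\|Q_0\delta_v\|+\|Q_1\delta_v\|)\le C^m\eta$.*

*Proof.* Suppose $\pi v$ is not exceptional, so that $\pi$ is injective on $B_{2m+1}(v)$. The entry $(W_r^\top LW_r)(u,v)$ is a sum over chains $v,z,y,u$ whose steps have lengths at most $m,1,m$. Every such chain in $\mathcal G$ from $\pi v$ lifts to one from $v$, and injectivity makes the lift unique. The same holds for $W_r^\top W_r$.

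Thus the columns $Q_i\delta_v$ have the same nonzero entries as on $\mathcal G$, and their norms are at most $\varepsilon$. At the remaining nodes, $\sum_rW_r(y,u)^2\le2$ and Cauchy–Schwarz give $\|Q_i\delta_v\|\le C^m$. ∎

### 4.2 Polynomial Waves

Root $\mathcal T$ at $o$, and choose one child of each node as its *heir*. Call a node *free* if it is not an heir. In particular, $o$ is free.

The equation $L\phi=\lambda\phi$ at a node determines the value at its heir from the values at the node and its other neighbors. For each free $b$ there is therefore a unique solution $\phi_\lambda^b$ that equals $1$ at $b$ and $0$ at all other free nodes. These solutions need not be square summable. The recursion gives two properties.

- At depth $j$, the value of $\phi_\lambda^b$ is a polynomial in $\lambda$ of degree at most $j$, bounded by $C^j$ on $[0,2]$.
- If $b\ne o$, then $\phi_\lambda^b$ is supported on the subtrees rooted at $b$ and at the heir among its siblings.

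**Lemma 5.** *Let $g$ be supported in $B_k(o)$, where $k\ge1$, and put $\hat g_b(\lambda)=\langle g,\phi_\lambda^b\rangle$. Then $\deg\hat g_b\le k$, $\|\hat g_b\|_\infty\le C^k\|g\|$, and*

$$g=\sum_{b\in B_k(o)\text{ free}}\hat g_b(L)\delta_b.\tag{4}$$

*Proof.* The two bounds follow from the first property. If $w$ is the heir of $u$, then $\delta_w$ is a linear combination of $L\delta_u$, $\delta_u$ and the indicators of the other neighbors of $u$. Induction on depth gives $g=\sum_bq_b(L)\delta_b$ for some polynomials $q_b$, indexed by the free nodes of $B_k(o)$. Pairing with $\phi_\lambda^b$ gives $q_b=\hat g_b$. ∎

Fix the interval $\mathcal I=[1/800,1/400]$. Every polynomial of degree at most $k$, where $k\ge1$, satisfies

$$\|q\|_\infty^2\le C^k\int_{\mathcal I}q(\lambda)^2\,d\lambda.\tag{5}$$

To see this, expand $q$ in the orthonormal Legendre polynomials of $\mathcal I$, and bound each of them on $[0,2]$ by (2).

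### 4.3 Gaussian Waves with Positive Covariance

Invariant Gaussian eigenfunctions are well known on regular trees (Elon, 2009; Csóka et al., 2015). We need a version for irregular trees whose covariances are all positive.

**Proposition 6.** *For $\lambda\in\mathcal I$ there is a symmetric, positive semidefinite, invariant kernel $\Phi_\lambda$, with entries continuous in $\lambda$, such that:*

1. *$L\Phi_\lambda=\Phi_\lambda L=\lambda\Phi_\lambda$;*
2. *$0<\Phi_\lambda(u,v)\le C$ for all $u,v$;*
3. *every $g$ supported in a ball of radius $k\ge1$ satisfies*

$$\|g\|^2\le C^k\int_{\mathcal I}\langle g,\Phi_\lambda g\rangle\,d\lambda.$$

*Proof.* Put $s_u=1-\lambda\mu_u/d_u$, so that $\lambda\le1-s_u\le\frac43\lambda$. A function $\phi(u)=\sqrt{\mu_u}f_u$ solves $L\phi=\lambda\phi$ exactly when

$$\sum_{w\sim u}(f_w-s_uf_u)=0\quad\text{for every }u.\tag{6}$$

*Step 1: the law on a star.* Fix a node $u$ of degree $d$. For distinct neighbors $w,w'$ of $u$, define

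$$\sigma_w=\frac1{s_w}-s_u,\qquad \kappa_{ww'}=\frac1{d-1}\Big(\sigma_w+\sigma_{w'}-\frac1{d-2}\sum_{y\sim u,\ y\ne w,w'}\sigma_y\Big).$$

We have $2\lambda\le\sigma_w\le3\lambda$, and hence $\kappa_{ww'}\ge\lambda/(d-1)$. Direct summation gives $\sum_{w'\ne w}\kappa_{ww'}=\sigma_w$. It follows that $\sigma_w-\kappa_{ww'}\ge\lambda/2$. The ratios $\rho_{ww'}=\kappa_{ww'}/\sigma_w$ therefore satisfy

$$0<\rho_{ww'}\le\tfrac56,\qquad\sum_{w'\ne w}\rho_{ww'}=1.$$

Let $(\xi_w)_{w\sim u}$ be centered Gaussian with

$$\operatorname{Var}\Big(\sum_wa_w\xi_w\Big)=\sum_{\{w,w'\}}\kappa_{ww'}(a_w-a_{w'})^2.\tag{7}$$

Take an independent centered Gaussian $f_u$ of variance $1/s_u$, and set $f_w=s_uf_u+\xi_w$. Since $\sum_w\xi_w=0$, equation (6) holds at $u$. Moreover,

$$\operatorname{Var}f_w=1/s_w,\qquad\operatorname{Cov}(f_u,f_w)=1.$$

Thus the laws on two adjacent stars agree on their common edge.

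*Step 2: gluing.* Choose a root $o$ and sample its star. Then move outward. At a node $u$ with parent $t$, sample the rest of its star from the conditional law given $(f_t,f_u)$. For a child $w$ of $u$, Gaussian regression gives

$$f_w=s_uf_u-\rho_{tw}(f_t-s_uf_u)+\zeta_w.\tag{8}$$

The vector $(\zeta_w)$ is independent of everything sampled earlier and has the law of $(\xi_w+\rho_{tw}\xi_t)$. At the root, (8) holds with the middle term omitted and $\zeta_w=\xi_w$.

The resulting law does not depend on the root. Indeed, for two adjacent roots, both procedures sample their common edge and then extend its two sides conditionally independently by the same rules. The law is therefore $\Gamma$-invariant. Define

$$\Phi_\lambda(u,v)=\sqrt{\mu_u\mu_v}\operatorname{Cov}(f_u,f_v).$$

Property 1 follows from (6). Continuity and the upper bound in property 2 follow from the construction.

*Step 3: positivity.* Along a path $v_0,v_1,\dots$, put $c_j=\operatorname{Cov}(f_{v_0},f_{v_j})$. Then $c_1/c_0=s_{v_0}>11/12$. Rooting at $v_0$ and using (8) gives

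$$c_{j+1}=s(1+\rho)c_j-\rho c_{j-1},$$

where $1-s\le1/300$ and $0<\rho\le5/6$. If $c_j\ge\frac{11}{12}c_{j-1}>0$, then

$$\frac{c_{j+1}}{c_j}\ge1-(1-s)(1+\rho)-\frac\rho{11}\ge1-\frac{11}{1800}-\frac5{66}>\frac{11}{12}.$$

By induction, every $c_j$ is positive.

*Step 4: the lower bound.* Root the tree at the center $o$ of the ball. The variables $\zeta_w$ sum to zero over the children of each node. If the coefficients $a_w$ also sum to zero there, then keeping only pairs of children in (7) gives

$$\operatorname{Var}\Big(\sum_wa_w\zeta_w\Big)\ge\lambda\sum_wa_w^2.$$

Let $\Xi(f)$ consist of $f_o$ and all $\zeta_w$ with $w\in B_k(o)\setminus\{o\}$. It lies in the subspace $H$ defined by these zero-sum conditions, and its covariance on $H$ is at least $\lambda I$.

For any deterministic solution $h$ of (6), define $\Xi(h)$ by solving (8) for $\zeta_w$. Then $\Xi(h)\in H$ and $|\Xi(h)|^2\le C\sum_{u\in B_k(o)}h_u^2$.

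Equation (8) recovers $h$ on $B_k(o)$ linearly from $\Xi(h)$. Hence there is $a\in H$ such that $\langle g,\sqrt\mu\,h\rangle=\langle a,\Xi(h)\rangle$ for every solution $h$. Taking $h=f$ gives $\langle g,\Phi_\lambda g\rangle\ge\lambda|a|^2$. Taking $h=\phi_\lambda^b/\sqrt\mu$ then gives

$$\hat g_b(\lambda)^2\le C^k\langle g,\Phi_\lambda g\rangle.$$

By (4), $\|g\|\le\sum_b\|\hat g_b\|_\infty$. Property 3 now follows from (5). ∎

## 5 Spectral Structure of Energy-Conserving Systems

### 5.1 From Conservation to Commutation

On invariant kernels of finite range, define the positive semidefinite form

$$\langle Y,Y'\rangle_\lambda=\tau(Y\Phi_\lambda Y'^\top),\qquad\lambda\in\mathcal I.$$

By (3), left multiplication by $L$ is symmetric for this form. The next lemma shows that the Gaussian wave behaves as a ground state: no invariant local linear map lowers its Rayleigh quotient below $\lambda$.

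**Lemma 7.** *Every invariant kernel $Y$ of finite range satisfies*

$$\|(L-\lambda)Y\|_\lambda^2\le2\langle Y,(L-\lambda)Y\rangle_\lambda.$$

*Proof.* Put $x=1-\lambda$ and $a_n=\|P^nY\|_\lambda$. If $Y$ has range $k$, then $|Y|\le MP^k$ entrywise for some $M$. This holds because $Y$ takes finitely many values and $P^k(u,v)\ge(\Delta+1)^{-k}$ within distance $k$.

Since $P$ and $\Phi_\lambda$ are entrywise nonnegative,

$$a_n^2\le M^2\tau(P^{n+k}\Phi_\lambda P^{n+k})=M^2x^{2n+2k}\tau(\Phi_\lambda).$$

Cauchy–Schwarz gives $a_n^2\le a_{n-1}a_{n+1}$. If $a_1>xa_0$, this forces $a_0>0$ and $a_n\ge a_0(a_1/a_0)^n$, contradicting the displayed bound. Thus $a_1\le xa_0$. As $L-\lambda=x-P$,

$$\|(L-\lambda)Y\|_\lambda^2=x^2a_0^2-2x\langle Y,PY\rangle_\lambda+a_1^2\le2x\langle Y,(L-\lambda)Y\rangle_\lambda.$$

The claim follows because $0<x<1$. ∎

**Proposition 8.** *The commutators $Z_r=LW_r-W_rL$ satisfy*

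$$\operatorname{avg}_v\sum_r\|Z_r\delta_v\|^2\le C^m\eta.$$

*Proof.* Since $Z_r\Phi_\lambda=(L-\lambda)W_r\Phi_\lambda$, we have $\|Z_r\|_\lambda=\|(L-\lambda)W_r\|_\lambda$. Lemma 7 and the identity $\Phi_\lambda(L-\lambda)=0$ give

$$\sum_r\|Z_r\|_\lambda^2\le2\tau\Big(\Phi_\lambda\sum_rW_r^\top(L-\lambda)W_r\Big)=2\tau\big(\Phi_\lambda(Q_1-\lambda Q_0)\big)\le C^m\eta.$$

The last step uses Lemma 4 and the bound on the entries of $\Phi_\lambda$.

Integrate over $\mathcal I$, and apply property 3 of Proposition 6 to each row of $Z_r$. This yields $\sum_r\tau(Z_rZ_r^\top)\le C^m\eta$. By (3), this is the claim. ∎

### 5.2 From Commutation to Polynomial Filters

For each root $v\in F$, fix a choice of heirs, and transport these choices by $\Gamma$ to all other roots. Let $\phi_{v,\lambda}$ be the polynomial wave belonging to the root $v$ itself. The *symbol* of a kernel $Y$ at $v$ is

$$p_v^Y(\lambda)=\langle Y\delta_v,\phi_{v,\lambda}\rangle.$$

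If $Y$ has range $k$, its symbol has degree at most $k$. The symbol of $q(L)$ is $q$. We also write

$$|Y|_{o,k}=\max_{v\in B_k(o)}\|Y\delta_v\|.$$

**Lemma 9.** *Let $Y$ be any kernel of range $k\ge1$, not necessarily invariant. Fix $o$ and put $\theta=|LY-YL|_{o,2k}$. Then*

$$|Y-p_o^Y(L)|_{o,k}\le C^k\theta,\qquad\|p_w^Y-p_o^Y\|_\infty\le C^k\theta\quad(w\sim o).$$

*Proof.* Write $p_v=p_v^Y$. We first show that

$$\|Y\delta_v-p_v(L)\delta_v\|\le C^k\theta\qquad(v\in B_k(o)).\tag{9}$$

Root the tree at $v$. Take a free node $b\ne v$ and $\lambda\in[0,2]$, and put $\psi=Y^\top\phi_\lambda^b$. By Lemma 5, it suffices to prove $|\psi(v)|\le C^k\theta$. For $y\in B_k(v)$,

$$|((L-\lambda)\psi)(y)|=|\langle(YL-LY)\delta_y,\phi_\lambda^b\rangle|\le C^k\theta.\tag{10}$$

The wave $\phi_\lambda^b$ vanishes at $v$, and its support meets at most two branches at $v$. Since $d_v\ge3$, there is a third branch. Let $M_j$ be the supremum of $|\psi|$ at depths at least $j$ in that branch, with $v$ included at depth zero.

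Since $Y$ has range $k$, we have $M_k=0$. Solving (10) at nodes of depth $j$ for the value at their parents gives

$$M_{j-1}\le C(M_j+C^k\theta),\qquad1\le j\le k.$$

Hence $M_0\le C^k\theta$, which proves (9).

Now let $v\in B_{k-1}(o)$. Insert (9), at $v$ and at its neighbors, into $\|(YL-LY)\delta_v\|\le\theta$. This gives

$$\Big\|\sum_{w\sim v}L(w,v)\,(p_w-p_v)(L)\delta_w\Big\|\le C^k\theta.$$

Fix a neighbor $w$. Pair this vector, which is supported in $B_{k+1}(v)$, with the root wave at $v$ for a choice in which $w$ is the heir of $v$. That wave vanishes at the other neighbors and equals $(\lambda-L(v,v))/L(v,w)$ at $w$. Therefore

$$|(\lambda-L(v,v))(p_w-p_v)(\lambda)|\le C^k\theta.$$

As $L(v,v)\ge3/4$, the first factor is bounded away from zero on $\mathcal I$. By (5), $\|p_w-p_v\|_\infty\le C^k\theta$. Summing along paths from $o$ and using (9) proves both claims. ∎

The error in Lemma 9 is of first order in the commutator, and hence of order $\sqrt\eta$. Used directly in Lemma 3, it would give only the exponent $1/(4m)$. Part (c) below shows that the first-order terms cancel in the tightness condition.

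**Proposition 10.** *Let $p_{r,o}$ be the symbol of $W_r$ at $o$. There is an invariant function $o\mapsto\gamma_o\ge0$ with $\operatorname{avg}_o\gamma_o\le C^m\eta$ such that, for every $o$:*

*(a) $\sum_r\|W_r\delta_o-p_{r,o}(L)\delta_o\|^2\le\gamma_o$;*

*(b) $\sum_r\|p_{r,w}-p_{r,o}\|_\infty^2\le\gamma_o$ for $w\sim o$;*

*(c) $\|\sum_rp_{r,o}^2-1\|_\infty\le\gamma_o$.*

*Proof.* Put

$$e_o=|Q_0|_{o,14m}+|Q_1|_{o,14m}+\sum_r|Z_r|_{o,14m}^2.$$

Bound each maximum by a sum over the ball. Then (3), Lemma 4 and Proposition 8 give $\operatorname{avg}_oe_o\le C^m\eta$. We show that $\gamma_o=C^me_o$ works for a sufficiently large $C$.

Fix $o$, and write $p_r=p_{r,o}$ and $R_r=W_r-p_r(L)$. Each $R_r$ has range $m$. Lemma 9 with $k=7m$ gives (b), as well as

$$\sum_r|R_r|_{o,7m}^2\le C^me_o.\tag{11}$$

This contains (a).

For (c), consider $Y=\sum_rp_r(L)R_r$. It has range $2m$. Its symbol at $o$ is $\sum_rp_r\,p_o^{R_r}=0$, because each $R_r$ has symbol zero there. Since $p_r(L)=W_r^\top-R_r^\top$,

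$$LY-YL=\sum_rp_r(L)Z_r=Q_1-Q_0L-\sum_rR_r^\top Z_r.$$

For $v\in B_{4m}(o)$, the entry $(R_r^\top Z_r)(y,v)=\langle R_r\delta_y,Z_r\delta_v\rangle$ vanishes unless $y\in B_{2m+1}(v)\subset B_{7m}(o)$. By (11) and Cauchy–Schwarz, $|LY-YL|_{o,4m}\le C^me_o$. A second application of Lemma 9, now to $Y$, gives

$$|Y|_{o,2m}\le C^me_o.$$

In particular, both $Y\delta_o$ and $Y^\top\delta_o$ have norm at most $C^me_o$. Finally,

$$\sum_rp_r(L)^2-I=Q_0-Y-Y^\top-\sum_rR_r^\top R_r.$$

Applied to $\delta_o$, the right side is supported in $B_{2m}(o)$. It has norm at most $C^me_o$, where (11) controls the last term. Pairing with $\phi_{o,\lambda}$ proves (c). ∎

**Theorem 11 (Conservation forces a spectral filter).** *Suppose $\mathcal G$ has girth at least $4m+3$. For every $m$-hop system with $\operatorname{def}(W)\le\varepsilon\le1$, there are polynomials $\bar p_r$ of degree at most $m$ such that*

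$$\frac1N\sum_r\|W_r-\bar p_r(L)\|_F^2\le\frac{C^m\varepsilon}{\lambda_2}.$$

*Proof.* The symbols are invariant, so they descend to $\mathcal G$. Let $\bar p_r$ be the average of $p_{r,v}$ with weights $\mu_v$. For every $\lambda$, the variational characterization of $\lambda_2$ gives

$$\lambda_2\sum_v\mu_v\big(p_{r,v}(\lambda)-\bar p_r(\lambda)\big)^2\le\sum_{\{v,w\}\text{ edge}}\big(p_{r,v}(\lambda)-p_{r,w}(\lambda)\big)^2.$$

Sum over $r$, integrate over $\mathcal I$, and use (5) and Proposition 10(b). We obtain

$$\operatorname{avg}_v\sum_r\|p_{r,v}-\bar p_r\|_\infty^2\le C^m\varepsilon/\lambda_2.$$

Together with Proposition 10(a) and $\lambda_2\le2$, this gives the same bound for $\operatorname{avg}_v\sum_r\|(W_r-\bar p_r(L))\delta_v\|^2$ on $\mathcal T$. By the girth assumption, these column norms agree with those on $\mathcal G$. ∎

## 6 Sharp Trade-off between Conservation and Message Passing

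The main result needs no spectral gap, and it allows some short cycles.

**Theorem 12.** *Let all degrees of $\mathcal G$ lie in $[3,\Delta]$, and let $m\ge1$ and $0\le\varepsilon\le1$.*

*(i) Every $m$-hop system with defect at most $\varepsilon$ satisfies*

$$\operatorname{msg}(W)\le C\min\{1,\ m(\varepsilon+\beta_m)^{1/(2m)}\}.$$

*(ii) Some $m$-hop system of two polynomial filters has defect at most $\varepsilon$ and*

$$\operatorname{msg}(W)\ge c\min\{1,\ m\varepsilon^{1/(2m)}\}.$$

*The constants depend only on $\Delta$. The bounds match whenever the girth is at least $4m+3$.*

*Proof.* (i) On $\mathcal T$, put $y_o^2=\sum_r\sum_{u\ne o}W_r(u,o)^2$. Every nonzero off-diagonal entry in column $\pi o$ has an off-diagonal lift in column $o$. Hence $\operatorname{msg}(W)^2\le\operatorname{avg}_oy_o^2$.

If $\gamma_o\le1$, then Proposition 10(a,c), Lemma 3 and the spectral theorem give

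$$y_o\le\Big(\sum_r\|W_r\delta_o-p_{r,o}(1)\delta_o\|^2\Big)^{1/2}\le\gamma_o^{1/2}+12m\gamma_o^{1/(2m)}\le13m\gamma_o^{1/(2m)}.$$

If $\gamma_o>1$, the same two parts give $y_o\le\sqrt{\gamma_o}+\sqrt{1+\gamma_o}\le3\sqrt{\gamma_o}$. With $\bar\gamma=\operatorname{avg}_o\gamma_o$, Jensen's inequality yields

$$\operatorname{msg}(W)^2\le169m^2\bar\gamma^{1/m}+9\bar\gamma.$$

For $\bar\gamma\le1$ it follows that $\operatorname{msg}(W)^2\le178m^2\bar\gamma^{1/m}$. This also holds for $\bar\gamma>1$, because $\operatorname{msg}(W)^2\le2$ always. Since $\bar\gamma\le C^m(\varepsilon+\beta_m)$, part (i) follows.

(ii) For $\varepsilon=0$, take $(I,0)$. Otherwise let $R=\max\{4m,2\varepsilon^{-1/(2m)}\}$. We use the polynomial of Butterworth (1930),

$$b(\lambda)=\prod_{j=1}^m\Big(1-\frac{\lambda-1}{z_j}\Big),\qquad z_j=Re^{i\pi(2j-1)/(2m)}.$$

For real $\lambda$ it satisfies $|b(\lambda)|^2=1+((\lambda-1)/R)^{2m}$. The system $W=((\operatorname{Re}b)(L),(\operatorname{Im}b)(L))$ therefore has defect at most $2R^{-2m}\le\varepsilon$.

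On $[0,2]$ we have $|\lambda-1-z_j|\in[3R/4,5R/4]$. Also, $\sum_j\operatorname{Im}z_j=R/\sin(\pi/(2m))$ lies in $[2mR/\pi,mR]$. Hence

$$\frac{2m}{5R}\le(\arg b)'(\lambda)=\sum_j\frac{\operatorname{Im}z_j}{|\lambda-1-z_j|^2}\le1.$$

The argument varies by less than $\pi$, and $|b|\ge1$. It follows that $|b(\lambda)-b(\lambda')|\ge\frac m{4R}|\lambda-\lambda'|$ on $[0,2]$.

Let $\nu_v$ be the spectral measure of $L$ at $\delta_v$. For any function $h$,

$$\sum_{u\ne v}|h(L)(u,v)|^2=\frac12\iint|h(\lambda)-h(\lambda')|^2\,d\nu_v(\lambda)\,d\nu_v(\lambda').\tag{12}$$

Apply this to $h=b$ and to $h(\lambda)=\lambda$. Since $\sum_{u\ne v}L(u,v)^2\ge3/(\Delta+1)^2$, we obtain $\operatorname{msg}(W)\ge cm/R$. ∎

The exact case extends to layers that also mix feature channels.

**Corollary 13 (Rigidity of the Rayleigh quotient).** *Let $\mathcal G$ have minimum degree at least $3$ and girth at least $4m+3$. Let $\mathcal F:\mathbb R^{N\times d}\to\mathbb R^{N\times d'}$ be linear, with row $v$ of $\mathcal F(X)$ depending only on the rows of $X$ in $B_m(v)$. If*

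$$E(\mathcal F(X))\,\|X\|_F^2=E(X)\,\|\mathcal F(X)\|_F^2\quad\text{for all }X,$$

*then $\mathcal F(X)=X\Theta$, where $\Theta\Theta^\top$ is a multiple of the identity.*

*Proof.* The real polynomial $\|X\|_F^2$ is irreducible. It does not divide $E(X)$, which is a nonzero degenerate quadratic form. So $\|\mathcal F(X)\|_F^2=a\|X\|_F^2$ for a constant $a$, and then $E(\mathcal F(X))=aE(X)$. The case $a=0$ is trivial, so rescale to $a=1$.

Restricting to one input column gives an $m$-hop system of defect zero. By Theorem 12, its matrices are diagonal. Let $h(v)\in\mathbb R^{d'}$ collect their entries at $v$. The equation $Q_0=0$ gives $|h(v)|=1$, and $Q_1=0$ gives $\langle h(u),h(v)\rangle=1$ on every edge. Hence $h$ is constant. Doing this for each input column gives $\mathcal F(X)=X\Theta$, and norm preservation gives $\Theta\Theta^\top=I$. ∎

**Remark.** For random regular graphs of fixed degree at least $3$ and fixed $m$, $\beta_m\to0$ in probability (Bollobás, 1980), so the trade-off holds asymptotically.

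The Ramanujan graphs of Lubotzky et al. (1988) have girth and diameter of order $\log N$. Exact framelets have range at most the diameter. On these graphs, the least range of a system with zero defect and nonzero message strength is therefore $\Theta(\log N)$. In particular, the girth threshold $4m+3$ cannot be replaced by $o(m)$.

## 7 Optimal Truncation of Framelet Transforms

Let $g=(g_1,\dots,g_K):\mathbb R\to\mathbb R^K$ be smooth and nonconstant, and suppose that for some $\omega>0$,

$$|g(\lambda)|=1,\qquad|g^{(n)}(\lambda)|\le\omega^n\qquad(\lambda\in\mathbb R,\ n\ge1).\tag{13}$$

By Bernstein's inequality, (13) holds for every tight bank of trigonometric polynomials with frequencies at most $\omega$. This includes the Haar pair $(\cos(\lambda/2),\sin(\lambda/2))$, the spline filters of Dong (2017), and their multilevel products.

A system is *$\delta$-close to $g$* if $\sum_r\|(W_r-g_r(L))x\|^2\le\delta^2\|x\|^2$ for all $x$. The shorter family is padded with zeros.

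**Theorem 14.** *For $m\ge30\omega$ there are real polynomials $q_1,\dots,q_{K+2}$ of degree at most $m$ with the following property. On every graph, without any degree assumption, the system $(q_r(L))_r$ is $3e^{-m/2}$-close to $g$ and has defect at most $2(15\omega/m)^{2m}$.*

*Proof.* Put $x=\lambda-1$ and $R=m/(e^2\omega)\ge4$. On $|x|\le R$, the Taylor polynomial of $g$ of degree $m$ at $\lambda=1$ has error at most

$$\frac{(\omega R)^{m+1}}{(m+1)!}\le e^{-m}.$$

Divide it by $1+e^{-m}$ to obtain $q=(q_1,\dots,q_K)$. Then $|q|\le1$ and $|q-g|\le2e^{-m}$ on $|x|\le R$. Outside that interval, (2) gives $|q|\le|2x/R|^m$. Hence

$$h=1+(2x/R)^{2m}-|q|^2$$

is nonnegative on $\mathbb R$ and has degree at most $2m$. Factoring it over $\mathbb C$ gives $h=q_{K+1}^2+q_{K+2}^2$, with real polynomials of degree at most $m$.

The full system has $Q_0=(2(L-I)/R)^{2m}$ and $Q_1=LQ_0$. The defect bound follows from $2e^2<15$. On $[0,2]$,

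$$h\le4^{-m}+1-(1-2e^{-m})^2\le5e^{-m}.$$

Thus $|q-g|^2+h\le9e^{-m}$, which proves closeness. ∎

Let $m_g(\varepsilon,\delta)$ be the least $m$ such that every graph has an $m$-hop system that is $\delta$-close to $g$ and has defect at most $\varepsilon$. The system, including its number of channels, may depend arbitrarily on the graph.

**Corollary 15 (Number of hops).** *There is $\delta_0>0$, depending on $g$, such that for every fixed $0<\delta<\delta_0$,*

$$m_g(\varepsilon,\delta)=\Big(\frac12+o(1)\Big)\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\qquad(\varepsilon\to0).$$

*Proof.* Theorem 14 gives the upper bound.

For the lower bound, take cubic graphs whose girth tends to infinity. Each fixed moment of $\nu_v$ eventually agrees, at every node, with that of the spectral measure $\nu$ of the cubic tree. This measure has a density (McKay, 1981). By (13), $g$ is analytic, so its variance $\delta_0^2$ under $\nu$ is positive. By (12), $\operatorname{msg}(g(L))\to\delta_0$.

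A $\delta$-close system has message strength at least $\operatorname{msg}(g(L))-\delta$. For $m=m_g(\varepsilon,\delta)$, Theorem 12 therefore gives $\delta_0-\delta\le Cm\varepsilon^{1/(2m)}$. Equivalently,

$$\log(1/\varepsilon)\le2m\log\frac{Cm}{\delta_0-\delta},$$

which yields the lower bound. ∎

**Remark.** Up to a constant rotation, the Haar pair is $e^{ix/2}$ with $x=\lambda-1$. Let $S_m$ be its Chebyshev truncation of degree $m$. The Jacobi–Anger expansion gives, uniformly on $[-1,1]$,

$$|S_m(x)|^2-1=-4J_{m+1}(\tfrac12)\Big(\operatorname{Re}(i^{m+1}e^{-ix/2})\,T_{m+1}(x)+o(1)\Big).$$

Here $T_{m+1}$ is the Chebyshev polynomial, and the Bessel coefficient satisfies $J_{m+1}(\frac12)\sim4^{-m-1}/(m+1)!$. The largest error on any fixed subinterval is thus $m^{-(1+o(1))m}$. Chebyshev truncation needs asymptotically twice the optimal number of hops.

## 8 Scope of the Assumptions

Example 1 shows that both conservation laws are needed. Example 2 shows that neither the degree assumption nor the girth assumption can be dropped. Three further examples concern locality, linearity and averaging.

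**Example 3 (Locality).** Let $u_a,u_b,u_c$ be unit eigenvectors of $L$ with eigenvalues $a<b<c$, and write $b=ta+(1-t)c$. The system

$$I-u_bu_b^\top,\qquad\sqrt t\,u_au_b^\top,\qquad\sqrt{1-t}\,u_cu_b^\top$$

has defect zero, but its last two matrices do not commute with $L$. Conservation alone therefore does not force a spectral filter.

**Example 4 (Linearity).** Take at least two features and an independent set $U$. For each $v\in U$, reflect the row $X_v$ in the line spanned by $\sum_{w\sim v}L(v,w)X_w$, leaving it unchanged if that sum is zero. This nonlinear one-hop map conserves both quantities on every graph. It is the overrelaxation move of lattice simulations (Creutz, 1987).

**Example 5 (Averaging).** Theorem 12 has no analogue at each individual node. Let $n$ be even, and take a cubic graph of girth greater than $2n+4$. Write $|v|$ for the distance from a fixed root, and set

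$$\theta_v=\frac\pi n\max\{0,\min\{|v|,n-|v|\}\}.$$

Let $W_1\delta_v=\cos\theta_v\,\delta_v$. For $0<|v|<n$, let $W_2\delta_v=\sin\theta_v\,(\delta_{v'}+\delta_{v''})/\sqrt2$, where $v',v''$ are the children of $v$. All other columns of $W_2$ are zero. Then

$$Q_0=0,\qquad Q_1(u,v)=L(u,v)\big(\cos(\theta_u-\theta_v)-1\big).$$

This one-hop system has defect at most $4/n^2$. Yet every node at depth $n/2$ sends its entire signal to other nodes.

## 9 Related Work

### 9.1 Framelets and Dirichlet Energy

Undecimated graph framelets and their Chebyshev implementation were developed by Dong (2017) and brought to graph networks by Zheng et al. (2021). The energy identity in (1) is used by Han et al. (2022), Chen et al. (2023), Liu et al. (2023) and Jiang et al. (2024). These works derive it from the spectral form of the transform, and Theorem 11 goes in the opposite direction. Haar framelets on partition trees, such as those of Fang and Zhuang (2026), are exactly tight without being spectral. The energy conserved there is the squared norm.

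### 9.2 Near-Tight Filter Banks and Unitary Convolutions

The closest earlier results are the polynomial obstruction in Lemma 2 and a proposition of Kiani et al. (2024). The former motivated near-tight polynomial designs, including Tay and Lin (2015) and Tay et al. (2017); see Shuman (2020) for a survey.

Kiani et al. use matrix exponentials to preserve the Rayleigh quotient. They show that a layer $X\Theta_0+AX\Theta_1$ that is orthogonal on all graphs has $\Theta_1=0$, and they give a lower bound on its error otherwise.

Both obstructions assume a polynomial filter, for which tightness already implies energy conservation. Theorem 12 assumes only the conservation laws. It covers all linear $m$-hop systems on a single graph and gives the optimal dependence on $m$ and $\varepsilon$. Completing a filter bank by a sum of squares, as in Theorem 14, is a standard device (Lai and Stöckler, 2006).

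### 9.3 Operators and Waves on Trees

Invariant kernels on the covering tree and their commutators with the adjacency operator are central to the quantum ergodicity arguments of Anantharaman (2017). On regular expanders, her estimates control the distance of a kernel from radial ones. Lemma 9 is a local estimate in the same spirit for irregular trees.

The construction across edges in Proposition 6 follows the Markov structure of Gaussian waves on regular trees (Elon, 2009; Backhausz and Szegedy, 2019). Lemma 7 is an analogue of the passivity of ground states (Pusz and Woronowicz, 1978). Its Cauchy–Schwarz iteration is familiar from reflection positivity (Osterwalder and Schrader, 1973).

## 10 Conclusion

On locally tree-like graphs of minimum degree at least three, the energy error of framelet truncation is a consequence of locality. No choice of linear weights or channels removes it. Its optimal size at fixed message strength is $m^{-(2+o(1))m}$, and polynomial filters with two extra channels attain it. We have not determined the best constant in the girth threshold, the best dependence on $\Delta$, or the corresponding bounds for weighted graphs.
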